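# Generalized and Fractional Hypertree Width Two: A Short Hardness Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Fischl, Gottlob and Pichler proved that it is NP-complete to decide whether a hypergraph $H$ has generalized hypertree width $\mathit{ghw}(H)\le 2$, and likewise whether it has fractional hypertree width $\mathit{fhw}(H)\le 2$. We give a short, self-contained proof of both statements by one reduction from 3SAT. A satisfiable formula yields a path of bags, each covered by two edges. For an unsatisfiable formula, every tree decomposition has a bag with nine vertices of which no edge contains more than four.

The proof therefore also shows that it is NP-hard to distinguish $\mathit{ghw}(H)\le 2$ from $\mathit{fhw}(H)\ge 9/4$. Two brief additions extend NP-completeness to every fixed integer bound $k\ge2$ on $\mathit{ghw}$ and every fixed rational bound $k\ge 2$ on $\mathit{fhw}$.

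## 1 Introduction and Background

**Research Challenges Tackled.** Generalized hypertree decompositions (GHDs) [6] and fractional hypertree decompositions (FHDs) [8] are tree decompositions in which the cost of a bag is its integral or fractional edge cover number. The associated widths satisfy $\mathit{fhw}(H)\le \mathit{ghw}(H)$. For a constant $k$ and $\mathit{decomp}\in\{\mathrm{GHD},\mathrm{FHD}\}$, we study the following decision problem.

> $\mathrm{Check}(\mathit{decomp},k)$
>
> **input:** a hypergraph $H$;
>
> **question:** does $H$ have a decomposition of type $\mathit{decomp}$ and width at most $k$?

Gottlob, Miklós and Schwentick [7] showed that $\mathrm{Check}(\mathrm{GHD},3)$ is NP-complete. Fischl, Gottlob and Pichler [2] then proved NP-completeness at $k=2$ for both types of decomposition. Their proof, which reappears in the journal article of Gottlob, Lanzinger, Pichler and Razgon [5], is the only one we know of.

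That proof determines much of the structure of an arbitrary FHD of width 2. One lemma analyses a gadget placed at both ends of a long path. Two more describe the fractional covers available along the path. Nine claims then locate the relevant nodes in the tree and extract a satisfying assignment. The list of clauses is repeated $2n+3$ times, where $n$ is the number of variables, so that the encoded assignment stays constant during some repetition.

> **Research Challenge 1:** Prove hardness at width 2 without this structural analysis.

An extension to all rational $k\ge3$ is sketched at the end of Section 3 of the extended version of [2]. The fractional bounds between 2 and 3 are left open there.

> **Research Challenge 2:** Is $\mathrm{Check}(\mathrm{FHD},k)$ NP-hard for every rational $k\ge2$?

**Background and Applications.** A Boolean conjunctive query or a constraint satisfaction problem can be solved in polynomial time once its hypergraph is given with a GHD or FHD of bounded width [6, 8]. The width governs the exponent of the running time. The theorem of [2] says that an optimal decomposition is hard to find even when the optimum is 2.

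Our reduction keeps the overall plan of [2], which in turn builds on [7]. The following ideas come from that work:

- The intended decomposition is a path that checks one clause at a time, with prefixes and suffixes of two vertex lists recording the position.
- Truth values are encoded on a matching between the two ends of the path.
- A set of auxiliary vertices stays in every bag and is split between the two edges covering that bag.

The use of two cliques to make a tree decomposition behave like a path goes back to the hardness proof for treewidth by Arnborg, Corneil and Proskurowski [1].

**Main Results.** Three changes shorten the proof.

1. *The auxiliary vertices are copies of the ordinary ones.* They are distributed so that a bad bag is exposed by counting nine vertices. We never need to describe the fractional covers of weight 2.
2. *The two ends of the path are plain cliques.* Edges of size two do not disturb the count, so we may add them freely. This replaces the end gadgets.
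3. *There is one matching edge per literal rather than per variable.* A variable is true if its edge is covered earlier on the path than the edge of its negation. This defines one assignment for the whole path, so no clause has to be repeated.

Apart from the NP-hardness of 3SAT, the hardness proof uses only two textbook facts, both proved in Section 2. Section 3 establishes the following.

> **Main Result 1:** $\mathrm{Check}(\mathrm{GHD},2)$ and $\mathrm{Check}(\mathrm{FHD},2)$ are NP-complete. It is even NP-hard to distinguish $\mathit{ghw}(H)\le2$ from $\mathit{fhw}(H)\ge9/4$.

The first sentence is the theorem of [2], and the gap is a by-product of the new proof. For $n$ variables and $m$ clauses, our hypergraph has $4m+8n$ vertices, compared with $\Theta(nm)$ in [2].

Section 4, which is not needed for Main Result 1, treats larger widths.

> **Main Result 2:** $\mathrm{Check}(\mathrm{GHD},k)$ is NP-complete for every integer $k\ge2$, and $\mathrm{Check}(\mathrm{FHD},k)$ is NP-complete for every rational $k\ge2$.

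Here only the fractional range $2<k<3$ goes beyond what is stated in [2, 7].

## 2 Preliminaries

### 2.1 Hypergraphs

A *hypergraph* $H$ has a finite vertex set $V(H)$ and a set $E(H)$ of non-empty subsets of $V(H)$, called *edges*. Every vertex is assumed to lie in an edge. A *clique* is a set of vertices any two of which lie in a common edge. We write $[m]$ for $\{1,\dots,m\}$.

### 2.2 (Fractional) Edge Covers

Let $X\subseteq V(H)$. The *edge cover number* $\rho(X)$ is the least number of edges whose union contains $X$. A *fractional edge cover* of $X$ is a function $\gamma\colon E(H)\to\mathbb R_{\ge0}$ with $\sum_{e\ni v}\gamma(e)\ge1$ for all $v\in X$. Its *weight* is $\sum_e\gamma(e)$, and $\rho^*(X)$ denotes the least possible weight. Both $\rho$ and $\rho^*$ are monotone under inclusion, and $\rho^*\le\rho$.

All our lower bounds come from the easy direction of linear programming duality.

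**Lemma 2.1.** *Let $w\colon X\to\mathbb R_{\ge0}$ satisfy $\sum_{v\in e\cap X}w(v)\le1$ for every edge $e$. Then $\rho^*(X)\ge\sum_{v\in X}w(v)$.*

*Proof.* Every fractional edge cover $\gamma$ of $X$ satisfies
$$\sum_{v\in X}w(v)\le\sum_{v\in X}w(v)\sum_{e\ni v}\gamma(e)=\sum_e\gamma(e)\sum_{v\in e\cap X}w(v)\le\sum_e\gamma(e).\qquad\square$$

### 2.3 GHDs and FHDs

**Definition 2.2.** A *tree decomposition* of $H$ is a tree $T$ with a *bag* $B_u\subseteq V(H)$ at each node $u$, such that

1. every edge of $H$ is contained in some bag, and
2. for every vertex $v$, the nodes whose bags contain $v$ form a subtree of $T$ (*connectedness*).

The widths $\mathit{ghw}(H)$ and $\mathit{fhw}(H)$ are the minima of $\max_u\rho(B_u)$ and $\max_u\rho^*(B_u)$, respectively, over all tree decompositions of $H$. A GHD or FHD is a tree decomposition together with an integral or fractional edge cover of each bag.

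**Lemma 2.3.** *In any tree decomposition of $H$, every clique $K$ is contained in some bag.*

*Proof.* Root the tree, and let $\mathit{top}(v)$ be the highest node whose bag contains $v$. Choose $v\in K$ with $\mathit{top}(v)$ as deep as possible. Any $x\in K$ shares a bag $B_u$ with $v$. Both $\mathit{top}(v)$ and $\mathit{top}(x)$ lie on the path from $u$ to the root, so $\mathit{top}(v)$ lies between $u$ and $\mathit{top}(x)$. By connectedness, $x\in B_{\mathit{top}(v)}$. $\square$

## 3 NP-Hardness

We begin with the one gadget of the reduction. Let $W$ be the disjoint union of two sets $L$ and $R$. Let $W'=\{v'\mid v\in W\}$ be a disjoint copy of $W$, and write $X'$ for the copy of a subset $X\subseteq W$. For $U\subseteq W$, put
$$e_U=(U\cap L)\cup\bigl(W'\setminus(U\cap L)'\bigr),\qquad f_U=(U\cap R)\cup(U\cap L)'.$$
Then
$$e_U\subseteq L\cup W',\qquad f_U\subseteq R\cup W',\qquad e_U\cup f_U=U\cup W'.\tag{1}$$

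**Lemma 3.1.** *Let $\mathcal U$ be a family of subsets of $W$. Let $H$ be a hypergraph on $W\cup W'$ in which every edge has two elements or equals $e_U$ or $f_U$ for some $U\in\mathcal U$. Suppose that $Y\subseteq W$ has five elements, meets $R$, and is contained in no member of $\mathcal U$. Then $Y\cup W'$ contains a set $Z$ of nine vertices of which no edge contains more than four. In particular, $\rho^*(Y\cup W')\ge9/4$.*

*Proof.* Choose $b\in Y\cap R$ and let $Z=(Y\cup Y')\setminus\{b'\}$. Each of $e_U$ and $f_U$ contains at most one vertex from each of the five pairs $\{v,v'\}$ with $v\in Y$. Moreover, each of them gets no vertex of $Z$ from one of these pairs:

- For $e_U$, take the pair $\{b,b'\}$. Here $b\notin e_U$ and $b'\notin Z$.
- For $f_U$, take a pair $\{v,v'\}$ with $v\in Y\setminus U$. Here $v,v'\notin f_U$.

The remaining edges have only two elements. The bound on $\rho^*$ follows from Lemma 2.1 with weight $1/4$ on each vertex of $Z$. $\square$

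**Theorem 3.2.** *$\mathrm{Check}(\mathrm{GHD},2)$ and $\mathrm{Check}(\mathrm{FHD},2)$ are NP-complete. More precisely, from a 3SAT instance $\varphi$ one can compute in polynomial time a hypergraph $H$ such that $\mathit{ghw}(H)\le2$ if $\varphi$ is satisfiable and $\mathit{fhw}(H)\ge9/4$ otherwise.*

*Proof.* For membership in NP, root a tree decomposition and repeatedly contract a node into its parent whenever its bag is contained in the parent's bag. Afterwards every non-root node is $\mathit{top}(v)$ for some vertex $v$. It therefore suffices to guess a decomposition with at most $|V(H)|+1$ nodes. We test $\rho(B_u)\le2$ by trying all pairs of edges, and $\rho^*(B_u)\le2$ by linear programming.

Since $\mathit{fhw}\le \mathit{ghw}$, the second sentence of the theorem gives the hardness of both problems. We now prove it.

**Notation.** Let $\varphi=C_1\wedge\dots\wedge C_m$, where each clause is a set of three distinct literals. This form of 3SAT is NP-complete [3]. Let $\Lambda$ be the set of all $2n$ literals over the variables of $\varphi$, and let $\bar\ell$ denote the negation of $\ell$. We use one index for each clause and one for each literal:
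$$I=[m]\cup\Lambda,\qquad L=\{a_i\mid i\in I\},\qquad R=\{b_i\mid i\in I\},\qquad W=L\cup R.$$
Define
$$
\begin{aligned}
U_j&=W\setminus\bigl(\{a_i\mid 1\le i<j\}\cup\{b_i\mid j<i\le m\}\bigr)&&\text{for }0\le j\le m+1,\\
U_{j,\ell}&=U_j\setminus\{a_\ell,\,b_{\bar\ell}\}&&\text{for }j\in[m],\ \ell\in C_j.
\end{aligned}
$$
The family $\mathcal U$ consists of $U_0$, $U_{m+1}$ and the $3m$ sets $U_{j,\ell}$.

**Problem reduction.** The hypergraph $H$ has vertex set $W\cup W'$ and the following edges:

- all two-element subsets of $L\cup W'$ and of $R\cup W'$;
- the pair $\{a_i,b_i\}$ for each $i\in I$;
- the sets $e_U$ and $f_U$ for each $U\in\mathcal U$.

It can clearly be computed in polynomial time.

The idea is that a decomposition must travel from the clique $L\cup W'$ to the clique $R\cup W'$, exchanging each $a_i$ for $b_i$ at some time $t(i)$. The family $\mathcal U$ demands that each clause $C_j$ contain a literal $\ell$ with $t(\ell)<t(j)<t(\bar\ell)$. We show that the width is at most 2 if and only if $\varphi$ is satisfiable.

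**Proof of the "if"-direction.** Fix a satisfying assignment. Put $t(j)=j$ for $j\in[m]$. Put $t(\ell)=0$ for true literals and $t(\ell)=m+1$ for false ones. Take the path with nodes $0,\dots,m+1$ and bags
$$B_h=W'\cup\{a_i\mid h\le t(i)\}\cup\{b_i\mid h\ge t(i)\}.$$
Each vertex occupies an interval of the path. The edge $\{a_i,b_i\}$ lies in $B_{t(i)}$. By (1), every other edge lies in $L\cup W'\subseteq B_0$ or in $R\cup W'\subseteq B_{m+1}$. So this is a tree decomposition.

For every $h$ we have $B_h\subseteq U_h\cup W'$. If $h\in[m]$, choose a true literal $\ell\in C_h$. Then $t(\ell)<h<t(\bar\ell)$, so $B_h$ contains neither $a_\ell$ nor $b_{\bar\ell}$, and hence $B_h\subseteq U_{h,\ell}\cup W'$. Thus every bag lies in $U\cup W'=e_U\cup f_U$ for some $U\in\mathcal U$. This gives $\mathit{ghw}(H)\le2$.

**Proof of the "only if"-direction.** Suppose that $\varphi$ is unsatisfiable, and consider any tree decomposition of $H$. By Lemma 2.3, the tree contains a path $u_0,\dots,u_s$ with $L\cup W'\subseteq B_{u_0}$ and $R\cup W'\subseteq B_{u_s}$. By connectedness, every bag on this path contains $W'$.

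For each $i\in I$, choose a node whose bag contains $\{a_i,b_i\}$, and let $u_{t(i)}$ be the node of the path closest to it. The routes from $u_0$ and from $u_s$ to the chosen node both pass through $u_{t(i)}$. Connectedness therefore gives
$$a_i\in B_{u_h}\ \text{ for } h\le t(i),\qquad b_i\in B_{u_h}\ \text{ for } h\ge t(i).\tag{2}$$

Make a variable $x$ true exactly when $t(x)<t(\bar x)$. Some clause $C_j$ is false under this assignment, so
$$t(\bar\ell)\le t(\ell)\qquad\text{for all }\ell\in C_j.$$
Let $B$ be the bag at $u_{t(j)}$. By (2), it contains $a_j$ and $b_j$. For each $\ell\in C_j$ we have $t(j)\le t(\ell)$ or $t(j)\ge t(\bar\ell)$. So, by (2) again, $B$ contains a vertex $v_\ell\in\{a_\ell,b_{\bar\ell}\}$. Hence $B$ contains the five-element set
$$Y=\{a_j,b_j\}\cup\{v_\ell\mid \ell\in C_j\}.$$

No member of $\mathcal U$ contains $Y$. Indeed, $U_h$ misses $b_j$ if $h<j$ and misses $a_j$ if $h>j$. This leaves only the sets $U_{j,\ell}$, and $U_{j,\ell}$ misses $v_\ell$. Since $b_j\in Y\cap R$, Lemma 3.1 yields
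$$\rho^*(B)\ge\rho^*(Y\cup W')\ge 9/4.$$
The decomposition was arbitrary, so $\mathit{fhw}(H)\ge9/4$. $\square$

## 4 Larger Widths

For GHDs we use the padding by a clique suggested in [2]. For FHDs we multiply the width instead of adding to it, which also reaches the values between 2 and 3.

**Lemma 4.1.** *Fix integers $r\ge q\ge2$. For a hypergraph $H$, let $\widehat H$ have vertex set $V(H)\times[r]$ and edges $e\times Q$, where $e\in E(H)$ and $Q$ is a $q$-element subset of $[r]$. Then $\mathit{fhw}(\widehat H)=\frac rq\,\mathit{fhw}(H)$.*

*Proof.* We first show that every $X\subseteq V(H)$ satisfies
$$\rho^*_{\widehat H}(X\times[r])=\tfrac rq\,\rho^*_H(X).\tag{3}$$
If $\gamma$ covers $X$, then the weights $\gamma(e)/\binom{r-1}{q-1}$ on the edges $e\times Q$ cover $X\times[r]$. The total weight is multiplied by $\binom rq/\binom{r-1}{q-1}=r/q$.

Conversely, let $\hat\gamma$ cover $X\times[r]$, and put $\gamma(e)=\frac qr\sum_Q\hat\gamma(e\times Q)$. For $v\in X$, averaging the covering inequalities of $(v,1),\dots,(v,r)$ gives $\sum_{e\ni v}\gamma(e)\ge1$. The total weight is multiplied by $q/r$. This proves (3).

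Replacing each bag $B_u$ of a tree decomposition of $H$ by $B_u\times[r]$ gives a tree decomposition of $\widehat H$. By (3), $\mathit{fhw}(\widehat H)\le\frac rq\,\mathit{fhw}(H)$.

Now take a tree decomposition of $\widehat H$ with bags $\widehat B_u$, and put $B_u=\{v\mid\{v\}\times[r]\subseteq\widehat B_u\}$. Since $q\ge2$, the set $e\times[r]$ is a clique for every $e\in E(H)$. By Lemma 2.3, $e$ therefore lies in some $B_u$. Connectedness holds because an intersection of subtrees is connected. So the bags $B_u$ form a tree decomposition of $H$, and (3) gives $\frac rq\,\rho^*_H(B_u)\le\rho^*_{\widehat H}(\widehat B_u)$ at every node. This proves the reverse inequality. $\square$

**Theorem 4.2.** *$\mathrm{Check}(\mathrm{GHD},k)$ is NP-complete for every integer $k\ge2$, and $\mathrm{Check}(\mathrm{FHD},k)$ is NP-complete for every rational $k\ge2$.*

*Proof.* Membership in NP follows as in Theorem 3.2. Let $H$ be the hypergraph constructed there from $\varphi$.

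*FHDs.* Write $k/2=r/q$ with integers $r\ge q\ge2$. These are constants, so $\widehat H$ is computable in polynomial time. By Lemma 4.1, $\mathit{fhw}(\widehat H)\le k$ if $\varphi$ is satisfiable, and $\mathit{fhw}(\widehat H)\ge9k/8$ otherwise.

*GHDs.* Add to $H$ a set $N$ of $2(k-2)$ new vertices, and add as edges all pairs of vertices that meet $N$. If $\varphi$ is satisfiable, put $N$ into every bag of the path decomposition from Section 3 and cover it by $k-2$ pairs. The width is then at most $k$.

If $\varphi$ is unsatisfiable, repeat the "only if" argument with the cliques $L\cup W'\cup N$ and $R\cup W'\cup N$. It produces a bag containing $N$ and the nine-element set $Z$ of Lemma 3.1. Give weight $1/4$ to each vertex of $Z$ and $1/2$ to each vertex of $N$. Every edge receives weight at most 1. By Lemma 2.1, this bag has $\rho\ge\rho^*\ge 9/4+(k-2)>k$. $\square$

**Remark.** The bound $k\ge2$ cannot be lowered unless $\mathrm P=\mathrm{NP}$. By Lemma 2.1, two vertices without a common edge have $\rho^*\ge2$, so in a decomposition of width below 2 every bag is a clique. Consider the primal graph, in which two vertices are adjacent if they share an edge of $H$. It has a tree decomposition into cliques exactly when it is chordal. In that case it has one whose bags are its maximal cliques, and this can be found in polynomial time [4]. By Lemma 2.3, this is an optimal tree decomposition of $H$. For $k<2$, it then remains only to test the cover number of each bag.

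## 5 Conclusion and Future Work

We have reproved the NP-completeness of $\mathit{ghw}(H)\le2$ and $\mathit{fhw}(H)\le2$ directly from 3SAT. The proof reads a truth assignment off an arbitrary tree decomposition and turns any clause that it falsifies into nine vertices that are expensive to cover.

The count also gives a gap. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds an FHD of width below $9/4$ for every hypergraph with $\mathit{ghw}(H)\le2$. We have not tried to optimize this constant. It cannot be made arbitrarily large unless $\mathrm P=\mathrm{NP}$, since for fixed $k$ Marx's algorithm [9] finds an FHD of width $O(k^3)$ in polynomial time whenever $\mathit{fhw}(H)\le k$. It would be interesting to determine the smallest width that can be guaranteed in polynomial time on inputs of width 2.
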